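# Exact error dynamics of the mean iterate of random reshuffling for high-dimensional least squares with a fixed number of mini-batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Lok, Sonthalia and Rebrova expressed the error of the mean iterate of mini-batch gradient descent with random reshuffling through a matrix $Z$, a non-commutative polynomial in the mini-batch covariances. In the proportional regime $p/n\to\gamma$ they left these expressions unevaluated, and computed the spectrum of $Z$ numerically for two batches. We evaluate them for every fixed number of batches $B$ and every step size, for features that are a well-conditioned linear image of i.i.d. sub-Gaussian coordinates. A fixed-point equation in $O(B^3)$ unknowns gives the limiting spectrum, and one further linear equation gives the generalization error at each epoch. The convergence is uniform over all epochs if $\gamma\ne1$ and the step size is below an explicit threshold. For two batches and isotropic features we solve the equations by a rational parametrization. If also $\gamma<1$ and the step size is below the threshold, this gives the risk at convergence in terms of the root of a cubic, and shows that it strictly exceeds the risk of least squares.

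## 1 Introduction

Gradient methods in machine learning usually split the training set into mini-batches and visit each one once per epoch, in a fresh random order. This scheme is called *random reshuffling*. Its steps are dependent, so the exact theory available for full-batch gradient descent does not carry over, even for least squares.

Lok, Sonthalia and Rebrova [LSR24] found exact formulas for the error and the risk of the *mean iterate*, the iterate averaged over the random orders. In their formulas the sample covariance $W$ is replaced by a cross-covariance $Z$ between the features $X$ and modified features $\widetilde X$. The formulas hold for essentially arbitrary data, but $Z$ and $\widetilde X$ are random matrices that average over $B!$ orders. When $p$ is fixed and $n\to\infty$, the mini-batch covariances have a common limit and the formulas simplify. When $p$ is proportional to $n$, these covariances do not commute even asymptotically. The risk then depends on the eigenvectors of $Z$ as well as its eigenvalues. In this regime [LSR24] compute the spectrum of $Z$ numerically for two Gaussian batches.

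In this paper, we replace their random formulas by deterministic ones in the proportional regime.

**Contributions.** Under the sub-Gaussian model of Assumption 2.1, with $B$ fixed, we prove the following.

- **Exact limiting dynamics for every $B$.** We determine the limiting spectrum of $Z$ and the error along any deterministic direction (Theorem 3.3), and the generalization error at every epoch (Theorem 3.4). The covariance may be anisotropic and the signal may be aligned with it. For $\gamma\neq1$ and step sizes below an explicit threshold, the risk converges uniformly in the epoch.
- **Closed forms for two batches.** For isotropic features we parametrize the spectrum and the risk by rational functions (Theorem 3.6). For $\gamma<1$ and step sizes below the threshold, we obtain the exact statistical cost of the step size-dependent limit found in [LSR24].
- **Effects of batching at small step sizes.** For every $B$ and $\gamma<1$, this cost is $\frac14\sigma^2(B-1)\gamma^2m_2\alpha^2+O(\alpha^3)$, where $\alpha$ is the step size and $m_j$ is the $j$th moment of the population spectrum. To first order in $\alpha$, batching shrinks the spectrum above $\gamma m_1$ and *expands* it below (Proposition 3.7).

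### 1.1 Related works

**High-dimensional dynamics of SGD.** With independently sampled small batches, risk curves are described by Volterra or mean-field equations [Paq+21, FW26, NI26]. Mean-field theory also treats batches of size proportional to $n$ over a fixed number of steps [Ger+24]. Applying such a method one order at a time would express the risk of the mean iterate after $k$ epochs as an average over $(B!)^{2k}$ pairs of orders. The size of our equations does not depend on $k$.

**Sampling without replacement.** Worst-case norms of averaged matrix products are studied in [RR12, Pen26, Liu26]. De Sa, Ahle, Bulatov and Ré [DABR26] use free probability to find exact loss constants for the single-shuffle and flip-flop orders, with single-sample steps, isotropic Gaussian data and $p=n$. We consider large batches, fresh orders, label noise and general covariance.

**Polynomials in random matrices.** Belinschi, Mai and Speicher [BMS17] compute the spectrum of any self-adjoint polynomial in free variables by linearization and fixed-point iteration; see also [HRS07]. This is the algorithm used in [LSR24]. Linear pencils and two-resolvent equivalents have been applied to learning curves in [BM21, Ata+25]. We follow this strategy. What we add is a symmetric pencil that encodes $Z$ and $\widetilde X$ together, the resulting risk formula, and its solution for $B=2$. The pencil uses the subset recursion familiar from non-commutative branching programs [Nis91], with the weights of the Shapley value. For $B=2$ the spectral problem concerns an anticommutator, for which Vasilchuk [Vas03] gave a general implicit system.

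## 2 Model

Let $y=X\beta_*+\eta$ with $X\in\mathbb R^{n\times p}$. Given $X$, the noise $\eta$ has mean zero and covariance $\sigma^2I$. The rows are split once into $B$ equal mini-batches $(X_b,y_b)$. For a step size $\alpha>0$, write
$$h=B\alpha,\qquad V_b=\tfrac1nX_b^\top X_b,\qquad W=\sum_bV_b,\qquad \delta=\beta_0-\beta_*.$$
Each epoch applies the updates $\beta\leftarrow\beta-\frac hnX_b^\top(X_b\beta-y_b)$, $b\in[B]$, in an independent uniformly random order. The mean iterate $\bar\beta_k$ is the expectation, over these orders, of the iterate after $k$ epochs. Its generalization error is
$$R_X(\bar\beta_k)=\mathbb E\big[(\bar\beta_k-\beta_*)^\top\Sigma(\bar\beta_k-\beta_*)\mid X\big],$$
where $\Sigma$ is the covariance of the features.

For $S\subseteq[B]$, let $U_S$ be the average of $\prod_{b\in S}(I-hV_b)$ over all orderings of $S$. This matrix is symmetric, and
$$U_\emptyset=I,\qquad U_S=\frac1{|S|}\sum_{b\in S}(I-hV_b)U_{S\setminus b}.\tag{2.1}$$
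Put
$$M=U_{[B]},\qquad \Pi_b=\sum_{S\subseteq[B]\setminus b}\frac{|S|!\,(B-1-|S|)!}{B!}\,U_S .$$
The modified features of [LSR24] are $\widetilde X_b=X_b\Pi_b$, and $Z=\frac1n\widetilde X^\top X=(I-M)/h$. Averaging one epoch gives $\bar\beta_k-\beta_*=M(\bar\beta_{k-1}-\beta_*)+\frac hn\widetilde X^\top\eta$. With $\psi_k(x)=1+x+\dots+x^{k-1}$, their two main formulas therefore take the form
$$\bar\beta_k-\beta_*=M^k\delta+\tfrac hn\psi_k(M)\widetilde X^\top\eta,\tag{2.2}$$
$$R_X(\bar\beta_k)=\delta^\top M^k\Sigma M^k\delta+\frac{\sigma^2h^2}{n}\sum_b\operatorname{Tr}\big(\Pi_b\psi_k(M)\Sigma\psi_k(M)\Pi_bV_b\big).\tag{2.3}$$

**Assumption 2.1.** The parameters $B,\alpha,\sigma$ are fixed, and $p/n\to\gamma\in(0,\infty)$.

1. $X=\Gamma\Sigma^{1/2}$, where the entries of $\Gamma$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one.
2. $\Sigma$ is deterministic, its eigenvalues lie in a fixed interval $[s_-,s_+]\subset(0,\infty)$, and their empirical distribution converges weakly to $H$. We write $m_j=\int s^j\,dH$.
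3. $\delta$ is deterministic, and there is a finite measure $\nu$ on $[s_-,s_+]$ with $\delta^\top f(\Sigma)\delta\to\int f\,d\nu$ for all continuous $f$.

**Outline.** Section 3 introduces the limiting equations, then treats the training dynamics, the generalization error and the effects of batching. The proofs are in the Appendix.

## 3 Analysis of random reshuffling in the proportional regime

We use matrices indexed by the proper subsets of $[B]$. Define $C$ and $E_b$ by
$$C(S,T)=\frac{|S|!\,|T|!}{B!}\mathbf 1\{S\sqcup T=[B]\},\qquad E_b(S,T)=\frac{|S|!\,|T|!}{B!}\mathbf 1\{S\sqcup T=[B]\setminus b\},$$
where $\sqcup$ denotes disjoint union. Let $e$ be the coordinate vector of $\emptyset$, let $\mathbf 1$ be the all-ones vector, and set
$$\Lambda(z)=z\,ee^\top+C-\sum_bE_b,\qquad L(z)=\Lambda(z)\otimes I+h\sum_bE_b\otimes V_b .$$
Let $U$ be the block column $(U_S)_{S\subsetneq[B]}$. The next lemma recovers both $M$ and the modified features from $L(z)$, which is linear in the $V_b$.

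**Lemma 3.1.** *For any bounded self-adjoint operators $V_b$, the operator $L(z)$ is invertible if and only if $z-M$ is. In that case*
$$L(z)^{-1}(e\otimes I)=U(z-M)^{-1}.$$
*Moreover, $\Pi_b=(\mathbf 1^\top E_b\otimes I)U$.*

The limit of $L(z)^{-1}$ is described by the following fixed-point equation for a matrix $g$:
$$F_b=(I+hE_bg)^{-1}E_b,\quad K=\alpha\sum_bF_b,\quad G(s)=(\Lambda(z)+sK)^{-1},\quad g=\gamma\int s\,G(s)\,dH(s).\tag{3.1}$$
We mark the dependence on $z$ by a subscript. The risk also involves the linear equation
$$\Omega=\mathcal S(ee^\top+\Omega),\qquad \mathcal S(\Theta)=\gamma B\alpha^2\sum_b\int s^2F_{b,z}G_z(s)\,\Theta\,G_w(s)F_{b,w}\,dH(s).\tag{3.2}$$

**Lemma 3.2.** *Let $\operatorname{Im}z>0$ and $\varepsilon>0$. With $\Lambda(z)+i\varepsilon I$ in place of $\Lambda(z)$, equation (3.1) has exactly one solution with $\operatorname{Im}g:=(g-g^*)/2i\prec0$. Fixed-point iteration converges to it from any start with $\operatorname{Im}g\prec0$. As $\varepsilon\downarrow0$ it converges to a solution $g_z$ of (3.1). Put $g_{\bar z}=\overline{g_z}$. For non-real $z,w$, equation (3.2) has a unique solution $\Omega(z,w)$.*

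By uniqueness, $g$, $K$ and $\Omega$ are invariant under relabelling the batches. Their $(S,T)$ entries depend only on $(|S|,|T|,|S\cap T|)$, so each equation has at most $\binom{B+3}3$ scalar unknowns. For $B=1$, (3.1) is the Marchenko–Pastur equation.

Below, $\oint$ denotes integration over a sufficiently large circle centred at the origin.

### 3.1 Training error dynamics

The first theorem evaluates (2.2).

**Theorem 3.3.** *Under Assumption 2.1, the empirical spectral distribution of $M=I-B\alpha Z$ converges weakly in probability to the compactly supported law $\mu$ given by*
$$\int\frac{d\mu(x)}{z-x}=\int e^\top G_z(s)e\,dH(s).$$
*For each fixed $k$ and any deterministic unit vectors $u$,*
$$u^\top(\bar\beta_k-\beta_*)-u^\top q_k(\Sigma)\,\delta\to0\ \text{ in probability},\qquad q_k(s)=\frac1{2\pi i}\oint z^k\,e^\top G_z(s)e\,dz .$$

Thus a population eigendirection with eigenvalue $s$ retains the fraction $q_k(s)$ of its initial error.

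### 3.2 Generalization error dynamics

Our main result evaluates (2.3). Define
$$\mathcal B(z,w)=\int s\,e^\top G_z(s)\big(ee^\top+\Omega(z,w)\big)G_w(s)e\,d\nu(s),\qquad \mathcal V(z,w)=\mathbf 1^\top\Omega(z,w)\mathbf 1 .$$
Let $P_X$ be the orthogonal projector onto the row space of $X$.

**Theorem 3.4.** *Suppose that Assumption 2.1 holds.*

*(i) For every $B\ge1$, $\alpha>0$ and $k\geq0$, the risk $R_X(\bar\beta_k)$ converges in probability to*
$$R_k=\frac1{(2\pi i)^2}\oint\!\!\oint\Big[z^kw^k\,\mathcal B(z,w)+\sigma^2\psi_k(z)\psi_k(w)\,\mathcal V(z,w)\Big]dz\,dw .$$

*(ii) Suppose that, for some $r<1$, $\|MP_X\|\le r$ with probability tending to one. This holds whenever*
$$\gamma\ne1\quad\text{and}\quad\alpha<\frac{2}{s_+(1+\sqrt{B\gamma})^2}.\tag{3.3}$$
*Then $R_\infty=\lim_kR_k$ exists, and $\sup_{0\le k\le\infty}|R_X(\bar\beta_k)-R_k|\to0$ in probability. If $\gamma<1$, then*
$$R_\infty=\sigma^2\lim_{\varepsilon\downarrow0}\mathcal V(1+i\varepsilon,1+i\varepsilon).$$

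For $B=1$ and $\gamma<1$, the map $\mathcal S$ at $z=w=1$ is multiplication by $\gamma$. This recovers the least squares risk $\sigma^2\gamma/(1-\gamma)$.

**Remark 3.5 (Averaging a single run).** Under (3.3), with probability tending to one, every ordered product contracts the row space of $X$ (Lemma A.2). Fix such data. The end-of-epoch iterates $\beta_k$ are then bounded, and $\mathbb E[\beta_{k+j}-\bar\beta_{k+j}\mid\beta_k]=M^j(\beta_k-\bar\beta_k)$. Their covariances decay geometrically, so their running average converges in mean square to $\bar\beta_\infty$. Hence $R_\infty$ is also the limiting risk of one long averaged run.

### 3.3 Effects of batching

We first solve the case that [LSR24] treat numerically. Define the rational functions
$$f(v)=\frac1{1-v}+\frac{\gamma}{v(1+v)},\qquad \Psi(v)=\frac{(1-v)(\alpha f(v)-2)}{1-2v},$$
$$D(v)=\frac{\alpha(1-\gamma)+v\Psi(v)}{1-v},\qquad Q(v)=(1-v)\Big(2+\frac{\alpha\gamma}{1+v}\Big).$$
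The product $D\Psi$ has a simple pole at $0$. So for large $|z|$, the equation
$$z=1+D(v)\Psi(v)\tag{3.4}$$
has a unique solution $v(z)$ near $0$.

**Theorem 3.6 (Two batches).** *Suppose that Assumption 2.1 holds with $B=2$ and $\Sigma=I$.*

*(i) The function $v=v(z)$ continues analytically to $\mathbb C\setminus\mathbb R$. For all $\alpha>0$ and $k\ge0$,*
$$R_k=\nu(\mathbb R)\int x^{2k}\,d\mu(x)+\sigma^2\int\psi_k(x)^2\,d\varrho(x),$$
*where the positive measures $\mu$ and $\varrho$ are determined by*
$$\int\frac{d\mu(x)}{z-x}=\frac{v}{\alpha\gamma D(v)},\qquad\int\frac{d\varrho(x)}{z-x}=2\alpha+(z-1)v-D(v)Q(v).$$

*(ii) Let $\gamma<1$ and $\alpha<2/(1+\sqrt{2\gamma})^2$. The smallest positive root $v$ of the cubic equation $f(v)=2/\alpha$ lies in $(0,\frac12)$, and*
$$R_\infty=\frac{\sigma^2\gamma}{1-\gamma}+\frac{\sigma^2\gamma\,v^2(1-v)^2(1-2v)}{\gamma(1-v)^2(1+2v)-v^2(1+v)^2}.$$
*The second term is strictly positive if $\sigma>0$.*

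For general $B$ and $\Sigma$, the leading effects of the step size are also explicit. Let $\mu_Z$ and $\mu_W$ be the limiting spectral laws of $Z$ and $W$.

**Proposition 3.7.** *Under Assumption 2.1, the following hold as $\alpha\to0$.*

*(i) For every polynomial $\chi$,*
$$\int\chi\,d\mu_Z=\int\Big[\chi(\lambda)-\frac{\alpha(B-1)}2\,\lambda(\lambda-\gamma m_1)\,\chi'(\lambda)\Big]d\mu_W(\lambda)+O(\alpha^2).$$

*(ii) If $\gamma<1$, then*
$$R_\infty=\frac{\sigma^2\gamma}{1-\gamma}+\frac{\sigma^2(B-1)\gamma^2m_2}4\,\alpha^2+O(\alpha^3).$$

Setting $\gamma=0$ in (i) gives the first-order shrinkage found for fixed $p$ in [LSR24]. For $\gamma>0$, spectral mass in $(0,\gamma m_1)$ moves upward instead. With isotropic features, such mass exists exactly when $\gamma>1/4$.

## 4 Concluding remarks

For a fixed number of batches, equations (3.1) and (3.2) determine the error of the mean iterate in the proportional regime. Our results do not cover the fluctuations of the last iterate around its mean, or a number of batches that grows with $n$. We do not know whether a rational parametrization exists for $B\ge3$.

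## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Write $L(z)=(zee^\top+C)\otimes I-\sum_bE_b\otimes(I-hV_b)$. For $S\neq\emptyset$, row $S$ of $L(z)U$ is
$$\frac{|S|!\,|S^c|!}{B!}\Big(U_{S^c}-\frac1{|S^c|}\sum_{b\in S^c}(I-hV_b)U_{S^c\setminus b}\Big),$$
which vanishes by (2.1). Row $\emptyset$ is $z-M$. Hence $L(z)U=e\otimes(z-M)$.

Consider the block of $L(z)$ on non-empty rows and columns, and relabel row $S$ by $S^c$. It is then triangular for inclusion, with non-zero scalars on the diagonal, so it is invertible. Since $U_\emptyset=I$, its Schur complement is $z-M$. This proves the first two claims. The formula for $\Pi_b$ follows by summing each column of $E_b$. ∎

### A.2 The limiting operators

Let $\mathcal F=\bigoplus_{d\ge0}L^2(H^{\otimes(d+1)})\otimes\mathbb C^{B^d}$. Its elements are functions of words $(s_0,b_1,s_1,\dots,b_d,s_d)$, and we call $d$ the level. Let $\hat\Sigma$ be multiplication by $s_0$. Define isometries
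$$(\ell_b\xi)(s_0,b_1,s_1,\dots)=\mathbf 1\{b_1=b\}\,\xi(s_1,\dots),$$
with $\ell_b\xi=0$ at level $0$. Put
$$a_b=\sqrt\gamma\,\ell_b+B^{-1/2},\qquad\hat V_b=\hat\Sigma^{1/2}a_ba_b^*\hat\Sigma^{1/2}.$$
Let $\langle\cdot\rangle$ be the vector state of the constant function $1$ at level $0$. Hats denote objects built from $\hat\Sigma$ and the $\hat V_b$.

We use two standard facts.

- Since $\ell_b^*f(\hat\Sigma)\ell_c=\mathbf 1\{b=c\}\int f\,dH$, the operators $\hat\Sigma,a_1a_1^*,\dots,a_Ba_B^*$ are free. The first has law $H$, and the others are free Poisson with free cumulants $\gamma^{j-1}/B$ [Shl97, NS06].
- For Gaussian $\Gamma$ with row blocks $\Gamma_b$, the matrices $\Sigma$ and $\Gamma_b^\top\Gamma_b/n$ converge in expected mixed moments to this family. This is Voiculescu's asymptotic freeness, in its orthogonally invariant form [CŚ06].

None of these operators changes the last variable $t=s_d$ of a word. Sorting words by $t$ and by $b_d$ gives
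$$\mathcal F=\int^\oplus\mathcal F_t\,dH(t),\qquad \mathcal F_t=\mathbb C\oplus\mathcal F^{\oplus B}.$$
We call the summands of $\mathcal F_t$ the *root* and the *branches*. Let $\varphi\in\mathcal F$ be the level-$0$ function $\sqrt{\gamma s_0}$. On $\mathcal F_t$, the operator $\hat\Sigma$ acts as $t$ at the root and as $\hat\Sigma$ on each branch. The non-zero blocks of $\hat V_c$ are
$$\text{root: }t/B,\qquad\text{root to branch }c\text{: }\sqrt{t/B}\,\varphi\ \text{ (and its adjoint)},\qquad\text{branch }b\text{: }\hat V_c+\mathbf 1\{b=c\}\varphi\varphi^*.\tag{A.1}$$
These formulas define self-adjoint operators for every $t>0$.

For a polynomial $P$ in $\Sigma,V_1,\dots,V_B$, let $P_\circ(t)$ be the root entry of $\hat P$ on $\mathcal F_t$. Then $\langle\hat P\rangle=\int P_\circ\,dH$ and $\varphi^*\hat P\varphi=\gamma\int tP_\circ\,dH$. By (A.1) and induction on the degree, $P_\circ$ is a polynomial in $t$ whose coefficients are polynomials in $\gamma$ and the moments of $H$.

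**Lemma A.1.** *Under Assumption 2.1, for deterministic vectors $u,u'$ of bounded norm,*
$$p^{-1}\operatorname{Tr}P\to\langle\hat P\rangle\quad\text{and}\quad u^\top Pu'-u^\top P_\circ(\Sigma)u'\to0\quad\text{in probability}.$$

*Proof.* Let $\Phi(\Gamma)$ be $p^{-1}\operatorname{Tr}P$ or $u^\top Pu'$. Let $N$ denote a quantity of the form $c(1+\|\Gamma\|/\sqrt n)^c$ with $c$ constant. For sub-Gaussian entries, every moment of $N$ is bounded in $n$.

Suppose first that $\Gamma$ is Gaussian. By Wick's formula, $\mathbb EP=q^{(n)}(\Sigma)$ for polynomials $q^{(n)}$ of bounded degree. They converge coefficientwise to a polynomial $q$ whose coefficients are polynomials in $\gamma$ and the moments of $H$. Asymptotic freeness, applied to $\Sigma^jP$, gives $\int t^jq\,dH=\int t^jP_\circ\,dH$ for all $j$. So $q=P_\circ$ when $H$ has infinite support, and then for all $H$ by continuity in the moments. Since $\|\nabla\Phi\|^2\le N/n$, the Gaussian Poincaré inequality gives $\operatorname{Var}\Phi=O(1/n)$.

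For general $\Gamma$ we interpolate as in [LP09]. For $j\ge1$, the derivatives in a single entry $\Gamma_{il}$ satisfy
$$|\partial_{il}^j\Phi|\le n^{-j/2}\omega_{il},\qquad\omega_{il}\le N,\qquad\sum_{i,l}\omega_{il}\le nN.$$
For the trace, take $\omega_{il}=N/n$. For the bilinear form, each term of the derivative contains two factors of the form "coordinate $i$ or $l$ of a word applied to $u$ or $u'$". Bound their product by the sum of their squares, and sum over $i,l$. By the Leibniz rule, $\Phi^2$ satisfies the same bounds.

Let $\Gamma_t=\sqrt t\,\Gamma+\sqrt{1-t}\,\Gamma'$ with $\Gamma'$ an independent Gaussian matrix, and let $c_j$ be the cumulants of an entry of $\Gamma$. For a polynomial, the cumulant expansion is a finite identity:
$$\frac d{dt}\mathbb E\Phi(\Gamma_t)=\frac12\sum_{j\ge3}\frac{c_j\,t^{j/2-1}}{(j-1)!}\sum_{i,l}\mathbb E\,\partial_{il}^j\Phi(\Gamma_t)=O(n^{-1/2}).$$
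The same holds for $\Phi^2$. So the first two moments of $\Phi$ agree with the Gaussian ones up to $o(1)$. ∎

### A.3 Proof of Lemma 3.2

We write $\varphi$ also for $I\otimes\varphi$.

**Existence.** Let $z$ be non-real. By (A.1), on $\mathcal F_t$ the pencil $\hat L(z)$ has:

- root block $\Lambda(z)+t\alpha\sum_bE_b$;
- coupling $h\sqrt{t/B}\,\varphi E_b$ from the root to branch $b$, and its adjoint;
- block $\hat L_b=\hat L(z)+hE_b\otimes\varphi\varphi^*$ on branch $b$.

The pencil on $\mathcal F$, the pencil on $\mathcal F_t$ and each $\hat L_b$ all have the form in Lemma 3.1, with self-adjoint operators. Hence they are invertible.

Put $\xi_z=\hat L(z)^{-1}\varphi$ and $g=\varphi^*\xi_z$. Then
$$\hat L_b\,\xi_z=\varphi\,(I+hE_bg).\tag{A.2}$$
The left side is injective, so $I+hE_bg$ is invertible. Define $F_b$ and $K$ by (3.1), and note that $F_b=E_b-hE_bgF_b$. By (A.2), the Schur complement at the root is
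$$\Lambda(z)+t\alpha\sum_b(E_b-hE_bgF_b)=\Lambda(z)+tK.$$
The root column $x_z(t)$ of $\hat L(z)^{-1}$ on $\mathcal F_t$ is therefore
$$x_z(t)=\Big(G_z(t)\ \text{at the root};\quad-h\sqrt{t/B}\;\xi_zF_{b,z}G_z(t)\ \text{on branch }b\Big).\tag{A.3}$$
The component of $\xi_z$ in $\mathcal F_t$ is $\sqrt{\gamma t}\,x_z(t)$. Hence $g=\gamma\int tG_z(t)\,dH$, and (3.1) holds. The pencil equals its transpose, so $G_z$, $g$ and $F_b$ do too.

For $\operatorname{Im}z>0$, the same computation applies to $\hat L_\varepsilon=\hat L(z)+i\varepsilon$. It gives a solution $\varphi^*\hat L_\varepsilon^{-1}\varphi$ with negative definite imaginary part, which tends to $g$ as $\varepsilon\downarrow0$.

**Uniqueness and iteration.** Let $\operatorname{Im}g^0\prec0$. The corresponding matrices
$$F_b^0=E_b-hE_b\big((g^0)^{-1}+hE_b\big)^{-1}E_b$$
are well defined, and $\operatorname{Im}K^0\succeq0$. Let $J_d$ project onto the levels at most $d$. Let $L^{(d)}$ be the compression of $\hat L_\varepsilon$ to these levels, plus the term $(K^0-\alpha\sum_bE_b)\otimes\hat\Sigma$ on level $d$. Its imaginary part is at least $\varepsilon$, so its inverse has norm at most $1/\varepsilon$.

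We have $L^{(0)}=\Lambda(z)+i\varepsilon+s_0K^0$. By the Schur complement computation above and induction, $\varphi^*(L^{(d)})^{-1}\varphi$ is the $(d+1)$st iterate of $g^0$.

Let $\xi=\hat L_\varepsilon^{-1}\varphi$. Since $J_d\xi\to\xi$ and the level-$d$ part of $\xi$ tends to zero, $L^{(d)}J_d\xi\to\varphi$. Thus $(L^{(d)})^{-1}\varphi\to\xi$. The iterates converge to $\varphi^*\xi$ for every $g^0$, which also proves uniqueness.

**The linear equation.** Factor $\mathcal S=\mathcal S_2\mathcal S_1$, where
$$\mathcal S_1(\Theta)=\gamma\int t^2G_z(t)\Theta G_w(t)\,dH,\qquad\mathcal S_2(\Theta)=\frac{h^2}B\sum_bF_{b,z}\Theta F_{b,w}.$$
Let $\Xi_d(\Theta)$ be the contribution of level $d$ to the bilinear pairing $\xi_z^\top(\Theta\otimes\hat\Sigma)\xi_w$. By (A.3), $\Xi_0=\mathcal S_1$ and $\Xi_{d+1}=\mathcal S_1\mathcal S_2\Xi_d$. Hence $\mathcal S_2\Xi_d=\mathcal S^{d+1}$.

By Cauchy–Schwarz, $\sum_d\|\Xi_d(\Theta)\|<\infty$ for every $\Theta$. So $\sum_d\mathcal S^d$ converges, and (3.2) has the unique solution
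$$\Omega=\mathcal S_2(\Xi),\qquad\Xi=\xi_z^\top(ee^\top\otimes\hat\Sigma)\xi_w.\tag{A.4}$$
∎

### A.4 Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* By Lemma 3.1 and (A.3), the root entry of $(z-\hat M)^{-1}$ on $\mathcal F_t$ is $e^\top G_z(t)e$. So $\mu$ is the law of the bounded operator $\hat M$, and $(M^k)_\circ=q_k$ by Cauchy's formula. Lemma A.1 gives convergence of all moments of $M$, and the claim for $u^\top M^k\delta$. In direction $u$, the noise term of (2.2) has conditional mean zero and conditional variance at most $N/n$. ∎

*Proof of Theorem 3.4(i).* Let $Y=\hat L(z)^{-1}(ee^\top\otimes\hat\Sigma)\hat L(w)^{-1}$. By Lemma 3.1,
$$e^\top Ye=(z-\hat M)^{-1}\hat\Sigma(w-\hat M)^{-1},\qquad\mathbf 1^\top E_bYE_b\mathbf 1=\hat\Pi_b(z-\hat M)^{-1}\hat\Sigma(w-\hat M)^{-1}\hat\Pi_b.\tag{A.5}$$
We apply root entries and $\langle\cdot\rangle$ to $Y$ entrywise. By (A.3) and (A.4),
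$$Y_\circ(t)=x_z(t)^\top(ee^\top\otimes\hat\Sigma)x_w(t)=t\,G_z(t)(ee^\top+\Omega)G_w(t).$$
Lemma A.1 and Cauchy's formula now identify the limit of the first term of (2.3) with the $\mathcal B$ term of $R_k$.

For the second term, by the same two tools and (A.5), it suffices to show that
$$\gamma h^2\sum_bE_b\langle Y\hat V_b\rangle E_b=\Omega.\tag{A.6}$$
By (A.1), $\hat V_b$ maps the root to $\sqrt{t/B}\,j_b$, where $j_b$ equals $\sqrt{t/B}$ at the root and $\varphi$ on branch $b$. Let $\iota_b$ embed $\mathcal F$ as branch $b$. Using (A.2),
$$\hat L(w)\big(\iota_b\xi_w+\sqrt{t/B}\,x_w(t)\big)=j_b\,(I+hE_bg_w).$$
This determines $\hat L(w)^{-1}j_b$. Pairing it with (A.3) gives
$$(Y\hat V_b)_\circ(t)=\frac tB\big[Y_\circ(t)-hG_z(t)F_{b,z}\Xi\big](I+hE_bg_w)^{-1}.$$
Integrate against $H$, using $\gamma\int tY_\circ\,dH=\Xi$ and $\gamma\int tG_z\,dH=g_z$:
$$\langle Y\hat V_b\rangle=\frac1{\gamma B}(I-hg_zF_{b,z})\,\Xi\,(I+hE_bg_w)^{-1}.$$
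Multiplying by $E_b$ on both sides gives $(\gamma B)^{-1}F_{b,z}\Xi F_{b,w}$. So (A.6) follows from (A.4). ∎

For part (ii) we need an elementary contraction estimate.

**Lemma A.2.** *Suppose that $0\preceq hV_b\preceq(2-c)I$ for all $b$, and that $\sum_bV_b\succeq c'I$ on a common invariant subspace, where $c,c'>0$. On that subspace, the product of $I-hV_1,\dots,I-hV_B$ in any order has squared norm at most $1-cc'h/(4B^2)$.*

*Proof.* Relabel so that the order is $1,\dots,B$. For a unit vector $u_0$ in the subspace, set $u_b=(I-hV_b)u_{b-1}$ and $\epsilon_b=h\,u_{b-1}^*V_bu_{b-1}$. Then
$$\|u_{b-1}\|^2-\|u_b\|^2\ge c\,\epsilon_b,\qquad\|u_b-u_{b-1}\|^2\le2\epsilon_b.$$
The second inequality gives $\|(hV_b)^{1/2}u_0\|\le\sqrt{\epsilon_b}+\sqrt2\,\|u_{b-1}-u_0\|\le2\sum_j\sqrt{\epsilon_j}$. Squaring and summing over $b$ yields $c'h\le4B^2\sum_j\epsilon_j$. Now sum the first inequality over $b$. ∎

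*Proof of Theorem 3.4(ii).* We use the Bai–Yin theorem [BY93]: the extreme non-zero eigenvalues of a white sample covariance matrix with aspect ratio $y$ converge to $(1\pm\sqrt y)^2$. It gives, in probability,
$$\|hV_b\|\le\alpha s_+(1+\sqrt{B\gamma})^2+o(1),\qquad W\succeq\big(s_-(1-\sqrt\gamma)^2-o(1)\big)P_X.$$
So (3.3) and Lemma A.2 imply the hypothesis on $\|MP_X\|$.

Now assume that hypothesis. The matrix $M$ is the identity on the null space of $X$, and $P_X\widetilde X^\top=\widetilde X^\top$. By (2.2), there is a constant $c$ such that, with probability tending to one,
$$|R_X(\bar\beta_k)-R_X(\bar\beta_l)|\le c\,r^k\qquad\text{for all }k\le l\le\infty.$$
By (i), the limits $R_k$ satisfy the same bound. So $R_\infty$ exists, and convergence at each fixed $k$ implies uniform convergence.

If $\gamma<1$, then $P_X=I$ with probability tending to one, and the first term of (2.3) is $O(r^{2k})$. For polynomials $\chi_1,\chi_2$, let
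$$\mathcal T(\chi_1,\chi_2)=\lim_n\frac{h^2}n\sum_b\operatorname{Tr}\big(\Pi_b\chi_1(M)\Sigma\chi_2(M)\Pi_bV_b\big).$$
This form is bounded in the sup norms on $[-r,r]$, so it extends to continuous functions. By (A.5) and (A.6),
$$\mathcal V(z,w)=\mathcal T\big((z-\cdot)^{-1},(w-\cdot)^{-1}\big)$$
for large $z,w$. By analyticity this holds for all non-real $z,w$. Both $\psi_k(x)$ as $k\to\infty$ and $(1+i\varepsilon-x)^{-1}$ as $\varepsilon\downarrow0$ converge to $(1-x)^{-1}$ uniformly on $[-r,r]$. This proves the formula for $R_\infty$. ∎

### A.5 Proof of Theorem 3.6

**Step 1: reduction to one spectral variable.** Since $\Sigma=I$, write $G_z=G_z(1)$. We have
$$F_{b,z}-F_{b,w}=-h\gamma F_{b,z}(G_z-G_w)F_{b,w},\qquad G_z-G_w=-G_z\big((z-w)ee^\top+K_z-K_w\big)G_w.$$
So $(K_z-K_w)/(z-w)$ solves (3.2), and therefore equals $\Omega(z,w)$.

Define $\varrho$ by $\int\chi\,d\varrho=\gamma h^2\sum_b\langle\hat\Pi_b\chi(\hat M)\hat\Pi_b\hat V_b\rangle$. It is a positive measure, because $\langle\cdot\rangle$ is a trace on the algebra generated by the $\hat V_b$. The stated expression for $R_k$ is then the limit of (2.3). With $\kappa(z)=\mathbf 1^\top K_z\mathbf 1$, equations (A.5) and (A.6) give
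$$\int\frac{d\varrho(x)}{(z-x)(w-x)}=\mathcal V(z,w)=\frac{\kappa(z)-\kappa(w)}{z-w}.\tag{A.7}$$

**Step 2: solving (3.1).** Order the indices as $\emptyset,\{1\},\{2\}$ and put $\theta=\alpha\gamma$. The only non-zero entries of $E_b$ are $\frac12$, at $(\emptyset,\{3-b\})$ and its transpose. By symmetry, we can write
$$\Lambda(z)=\frac12\begin{pmatrix}2z&-1&-1\\-1&0&1\\-1&1&0\end{pmatrix},\qquad\theta G_z=\begin{pmatrix}a&b&b\\b&c&d\\b&d&c\end{pmatrix}.$$
In this step, *define*
$$D=\frac{\alpha}{(1+b)^2-ac},\qquad v=aD,\qquad q=D(1+b)-1.$$
The denominator is $\det(I+hE_1g)\neq0$. Inverting the $2\times2$ blocks in $F_1$ and $F_2$ gives
$$2(\Lambda(z)+K)=\begin{pmatrix}2z-2Dc&q&q\\q&-v&1\\q&1&-v\end{pmatrix}.$$

By (A.2), $F_2=E_2-hE_2\varphi^*\hat L_2^{-1}\varphi E_2$. Taking the $(\{1\},\{1\})$ entry and using Lemma 3.1,
$$v(z)=\alpha^2\varphi^*(z-M')^{-1}\varphi,\tag{A.8}$$
where $M'$ is built like $M$ from $\hat V_1$ and $\hat V_2+\varphi\varphi^*$. So $v$ is analytic and non-real off $\mathbb R$, and $v\sim\alpha^2\gamma/z$ at infinity. In particular, the divisions below are legitimate.

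The identity $(\Lambda+K)G=I$ gives
$$qa+(1-v)b=0,\quad qb-vc+d=2\theta,\quad qb-vd+c=0,\quad(z-Dc)a+qb=\theta.$$
The first equation yields $b=a(1-D)$ and $q=-(1-v)(1-D)$. The next two yield
$$c=a(1-D)^2+\frac{2\theta v}{1-v^2}.$$
Substitute these into the definition of $D$, the fourth equation, and $\kappa=-Dc+2D(1+b)-v$. This gives, respectively,
$$(1-2v)D=\alpha-2v+\frac{2\theta v^2}{1-v^2},\qquad z=(1-D)^2+\frac{\theta(1+v^2)D}{v(1-v^2)},\qquad\kappa=2D-vD^2-\frac{2\theta vD}{1-v^2}.$$
Set $\Psi=D-2+\theta(1+v^2)/(v(1-v^2))$. The three equations become
$$(1-v)D=\alpha(1-\gamma)+v\Psi,\qquad z=1+D\Psi,\qquad\kappa=DQ(v)-(z-1)v.\tag{A.9}$$
The definition of $\Psi$ and the first equation of (A.9) are linear in $(D,\Psi)$. Their solution is the pair $D(v),\Psi(v)$ of Section 3.3. So $v$ solves (3.4), and by (A.8) it continues the branch that vanishes at infinity.

The Stieltjes transform of $\mu$ is $a/\theta=v/(\theta D)$. As $z\to\infty$, we have $D\to\alpha$ and $\kappa\to2\alpha$. Letting $w\to\infty$ in (A.7) shows that the transform of $\varrho$ is $2\alpha-\kappa$. This proves (i).

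**Step 3: the branch at $z=1$.** Assume the hypotheses of (ii). The function $f$ is strictly convex on $(0,1)$ and blows up at $0$. At $v_0=\sqrt\gamma/(1+\sqrt\gamma)<\frac12$ it satisfies $f(v_0)\le(1+\sqrt\gamma)^2<2/\alpha$. So the smallest positive root $v_1$ of $f=2/\alpha$ satisfies $v_1<\frac12$ and $f'(v_1)<0$.

With the isometry $\ell=(\ell_1+\ell_2)/\sqrt2$,
$$\hat V_1+\hat V_2\succeq\tfrac12(a_1+a_2)(a_1+a_2)^*=(1+\sqrt\gamma\,\ell)(1+\sqrt\gamma\,\ell)^*\succeq(1-\sqrt\gamma)^2 .$$
Also $\|h\hat V_b\|\le\alpha(1+\sqrt{2\gamma})^2<2$. The pair $\hat V_1,\hat V_2+\varphi\varphi^*$ obeys the same two bounds: its sum is larger, and by (A.1) it is a compression of the pair $\hat V_1,\hat V_2$. Lemma A.2 gives $\|\hat M\|<1$ and $\|M'\|<1$.

Hence $a$, $v$ and $D=v/a$ are analytic and positive on $[1,\infty)$, and by (A.8), $v$ decreases strictly to $0$ there. If $v(1)>v_1$, then $v(z)=v_1$ for some $z>1$. This contradicts (3.4), since $\Psi(v_1)=0$. So $v(1)\le v_1$. Now (3.4) and $D>0$ force $\Psi(v(1))=0$, and therefore $v(1)=v_1$.

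**Step 4: the risk.** By Theorem 3.4(ii) and (A.7), $R_\infty=\sigma^2\frac{d\kappa}{dz}(1)$. Let primes denote derivatives in $v$. At $v=v_1$ we have $\Psi=0$, so (A.9) gives
$$\frac{d\kappa}{dz}=-v+\frac{Q'+QD'/D}{\Psi'},\qquad\frac{D'}D=\frac1{1-v}+\frac{v\Psi'}{\alpha(1-\gamma)}.$$
At the same point, using $\alpha f(v)=2$,
$$Q=\alpha\Big(1-\gamma+\frac\gamma v\Big),\qquad Q'+\frac Q{1-v}=-\frac{\theta(1-v)}{(1+v)^2},\qquad\Psi'=\frac{\alpha(1-v)f'(v)}{1-2v}.$$
Therefore
$$\frac{d\kappa}{dz}(1)=\frac\gamma{1-\gamma}-\frac{\gamma(1-2v)}{(1+v)^2f'(v)}.$$
The correction is positive by Step 3. Substituting $f'(v)=(1-v)^{-2}-\gamma(1+2v)v^{-2}(1+v)^{-2}$ gives (ii). ∎

### A.6 Proof of Proposition 3.7

The limits do not depend on the law of the entries, so take $\Gamma$ Gaussian. Put $A=X/\sqrt n$, $\widetilde A=\widetilde X/\sqrt n$ and $T=AA^\top$. Let $P_b$ be the coordinate projector of batch $b$, so that $V_b=A^\top P_bA$. Write $\operatorname{tr}$ for the limit of $\frac1n\operatorname{Tr}$. Then $\operatorname{tr}T=\gamma m_1$ and $\operatorname{tr}T^2-(\operatorname{tr}T)^2=\gamma m_2$.

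The law of $A$ is invariant under left multiplication by orthogonal matrices. So the matrices $A\,\Theta A^\top$, with $\Theta$ built from $W$ and $\Sigma$, are jointly asymptotically free from $(P_b)$ [CŚ06]. If $x$ is free from $\{y,y'\}$, then
$$\operatorname{tr}(yxy'x)=(\operatorname{tr}x)^2\operatorname{tr}(yy')+\big(\operatorname{tr}x^2-(\operatorname{tr}x)^2\big)\operatorname{tr}y\,\operatorname{tr}y'.\tag{A.10}$$
All matrix remainders below are in operator norm, uniformly in $n$ on events of probability tending to one.

(i) We have $\Pi_b=I-\frac h2(W-V_b)+O(\alpha^2)$, and hence
$$Z=W-\frac h2\Big(W^2-\sum_bV_b^2\Big)+O(\alpha^2).$$
Apply (A.10) with $x=P_b$, $y=A\chi'(W)A^\top$ and $y'=T$:
$$\sum_b\operatorname{tr}\big(\chi'(W)V_b^2\big)=\frac1B\operatorname{tr}\big(\chi'(W)W^2\big)+\Big(1-\frac1B\Big)\gamma m_1\operatorname{tr}\big(\chi'(W)W\big).$$
Expanding $\operatorname{tr}\chi(Z)$ to first order and dividing by $\gamma$ gives (i).

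(ii) Let $P_\perp=I-AW^{-1}A^\top$. Since $Z=\widetilde A^\top A$,
$$\sqrt n\,(\bar\beta_\infty-\beta_*)=Z^{-1}\widetilde A^\top\eta=W^{-1}A^\top\eta+Z^{-1}\widetilde A^\top P_\perp\eta.$$
The two terms are uncorrelated given $X$. The first contributes $\sigma^2\operatorname{tr}(\Sigma W^{-1})=\sigma^2\gamma/(1-\gamma)$ to the risk.

Let $\Delta=\sum_bP_bTP_b$. The expansion of $\Pi_b$ gives $\widetilde A^\top P_\perp=\frac h2A^\top\Delta P_\perp+O(\alpha^2)$. So the second term contributes
$$\frac{\sigma^2h^2}4\operatorname{tr}(y\Delta P_\perp\Delta)+O(\alpha^3),\qquad y=AW^{-1}\Sigma W^{-1}A^\top.$$
With $J=\sum_be^{2\pi ib/B}P_b$, we have $\Delta=\frac1B\sum_{j=0}^{B-1}T_j$, where $T_j=J^jTJ^{-j}$. Since $\operatorname{tr}J^j=0$ for $0<j<B$, the $B$ conjugates of the algebra generated by $y,T,P_\perp$ are free.

As $TP_\perp=yP_\perp=0$, the trace $\operatorname{tr}(yT_jP_\perp T_l)$ vanishes unless $j=l\ne0$. In that case (A.10) gives the value $\gamma m_2\cdot\frac\gamma{1-\gamma}\cdot(1-\gamma)=\gamma^2m_2$. Thus $\operatorname{tr}(y\Delta P_\perp\Delta)=(B-1)\gamma^2m_2/B^2$, and (ii) follows from $h=B\alpha$. ∎
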